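\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Primal Proof of Positivity for the Learned Total Variation Parameter in Combined Local-Global Optical Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Kalmoun's theorem on the positivity of the learned total variation (TV) parameter in combined local-global optical flow. The hypotheses, constants and conclusions are unchanged. We test the variational inequality of the lower-level problem with three flows. Two of them show that an optimal parameter exists. The third, which goes back to De los Reyes, Sch\"onlieb and Valkonen, bounds the change in the loss by a difference of two TV values. The theorem then follows by differentiating a sum of Euclidean norms along a line. No subdifferentials, dual fields or subsequences are used. The argument also yields an explicit interval of parameters that improve on the unregularized flow.
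\end{abstract}

\noindent\textbf{Keywords:} Bilevel Learning, Optical Flow, Total Variation, Variational Inequality

\section{Introduction}\label{sec:intro}

A combined local-global (CLG) model~\cite{bws} recovers the motion between two frames from a windowed least-squares term $D$ of Lucas--Kanade type~\cite{lk} and a penalty $R$ with weight $\alpha$. When a reference flow $w_g$ is available, the weight can be learned by solving
\begin{equation}\label{eq:bilevel}
\min_{\alpha\ge0}\ Q(\alpha):=\|w_\alpha-w_g\|^2,
\qquad
w_\alpha:=\operatorname*{arg\,min}_{w}\ D(w)+\alpha R(w).
\end{equation}
The penalty is useful only if some $\alpha>0$ does better than $\alpha=0$. For the TV penalty, Kalmoun~\cite[Theorem~8]{kalmoun} guarantees this through an explicit negative bound on the upper right Dini derivative of $Q$ at $0$. That result is Theorem~\ref{thm:main} below.

The proof in~\cite{kalmoun} works with dual variables. Subdifferential calculus attaches a dual field to each $w_\alpha$, and summation by parts expresses the difference quotient of $Q$ through that field. A convergent subsequence of dual fields is extracted, its limit is identified by closedness of the subdifferential, and the resulting pairing is estimated on four classes of pixels. The existence of an optimal parameter takes two further arguments: continuity of $w_\alpha$ by accumulation points, and a dual certificate for $w_\alpha=0$ at large $\alpha$.

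Positivity has also been studied outside optical flow. Kunisch and Pock~\cite{kp} treat denoising with quadratic penalties. Ehrhardt, Gazzola and Scott~\cite{egs} use the Dini derivative to treat injective forward operators and continuously differentiable convex penalties. Closest to our argument is the function-space result of De los Reyes, Sch\"onlieb and Valkonen~\cite[Theorem~3.1]{dsv}, which provides an optimal weight in $(0,\infty]$ for penalties of TV type. In the present notation, with $\mathcal M$ the Hessian of $D$, their condition~(3.2) asks that
\begin{equation}\label{eq:test}
y_t:=w_0-t\,\mathcal M^{-1}(w_0-w_g)
\end{equation}
satisfy $R(y_t)<R(w_0)$ for a suitable $t>0$. For denoising and $t=1$ this reads $R(w_g)<R(w_0)$, a condition also used by Davoli et al.~\cite{dfks}. The flow $y_t$, and the idea of comparing its penalty with that of $w_0$, are thus due to~\cite{dsv}. We observe that this comparison gives the full derivative bound of~\cite{kalmoun} in a few lines. None of the results just cited is used in the proof.

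The note provides the following.
\begin{itemize}
\item Existence of an optimal parameter (Proposition~\ref{prop:exist}) and a bound on the difference quotient of $Q$ for every $\alpha>0$ (Lemma~\ref{lem:compare}), both by substitution into one elementary inequality. These substitutions replace all the dual and subsequence arguments described above.
\item Kalmoun's theorem as an estimate for the slope of the explicit function $t\mapsto R(y_t)$ (Theorem~\ref{thm:main}). The product-rule estimate in this step is a primal form of~\cite[Lemmas~6 and~7]{kalmoun}, and is proved here in full.
\item An explicit interval on which $Q(\alpha)<Q(0)$ (Remark~\ref{rem:interval}).
\end{itemize}

Section~\ref{sec:setting} fixes the notation and derives the variational inequality. Section~\ref{sec:tv} contains the proof, Section~\ref{sec:example} works out an example by hand, and Section~\ref{sec:conclusion} comments on the scope.

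\section{Discrete Setting and the Variational Inequality}\label{sec:setting}

Let $\Omega$ be a rectangular grid of $N$ pixels with at least two rows and two columns. A flow $w=(u;v)\in\mathbb R^{2N}$ assigns the vector $w(p)=(u(p),v(p))^\top$ to each pixel $p$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The data term is
\[
D(w):=\frac12\sum_{p\in\Omega}\|A_pw(p)-b_p\|^2,
\]
where $A_p\in\mathbb R^{n_p\times2}$ and $b_p\in\mathbb R^{n_p}$ come from the image derivatives in a window around $p$. The standing assumption is
\begin{center}
\textbf{(A1)}\quad each $A_p$ has rank $2$.
\end{center}
The matrix $\mathcal M$ defined by $(\mathcal Mw)(p):=A_p^\top A_pw(p)$ is then symmetric positive definite. Let $\mu>0$ be its smallest eigenvalue. Expanding $D$ about its minimizer $w_0$ gives
\begin{equation}\label{eq:D}
D(w)=D(w_0)+\tfrac12\langle\mathcal M(w-w_0),\,w-w_0\rangle .
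\end{equation}

A bar denotes extension by zero outside $\Omega$, and $e_x,e_y$ are the steps to the next column and the next row. For a scalar or vector field $s$, put
\[
\partial_ds(p):=\bar s(p+e_d)-s(p),\qquad d\in\{x,y\}.
\]
For a scalar field, $\nabla s(p):=(\partial_xs(p),\partial_ys(p))$. For a flow, $\nabla w(p)$ is the $2\times2$ matrix with rows $\nabla u(p),\nabla v(p)$, and hence with columns $\partial_xw(p),\partial_yw(p)$. Let $|G|$ be the sum of the Euclidean norms of the two rows of a matrix $G$. The TV penalty is
\[
R(w):=\sum_{p\in\Omega}|\nabla w(p)|=\sum_{p\in\Omega}\bigl(\|\nabla u(p)\|+\|\nabla v(p)\|\bigr).
\]
If $R(w)=0$, then $w$ is constant along each grid row and equal to the zero value beyond its end. So the seminorm $R$ is a norm, and there are constants $c,C>0$ with
\begin{equation}\label{eq:norms}
c\,\|w\|\le R(w)\le C\,\|w\|\qquad\text{for all }w.
\end{equation}
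For $\alpha\ge0$ the energy $D+\alpha R$ is continuous, coercive and strictly convex, so~\eqref{eq:bilevel} defines $w_\alpha$ uniquely. All that we need about $w_\alpha$ is the following classical inequality (see, for instance, \cite[Chapter~II]{et}).

\begin{lemma}\label{lem:vi}
For every $\alpha\ge0$ and every flow $y$,
\begin{equation}\label{eq:vi}
\langle\mathcal M(w_\alpha-w_0),\,w_\alpha-y\rangle\le\alpha\bigl(R(y)-R(w_\alpha)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $0<\tau\le1$, the energy at $w_\alpha+\tau(y-w_\alpha)$ is at least the energy at $w_\alpha$. By~\eqref{eq:D} and the convexity of $R$,
\[
0\le\tau\langle\mathcal M(w_\alpha-w_0),\,y-w_\alpha\rangle+\tau\alpha\bigl(R(y)-R(w_\alpha)\bigr)+O(\tau^2).
\]
Divide by $\tau$ and let $\tau\downarrow0$.
\end{proof}

\section{Total Variation Regularization}\label{sec:tv}

The test flows $y=w_\beta$ and $y=0$ settle existence.

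\begin{proposition}\label{prop:exist}
Assume (A1). Then $\|w_\alpha-w_\beta\|\le(C/\mu)\,|\alpha-\beta|$ for all $\alpha,\beta\ge0$, and problem~\eqref{eq:bilevel} has a solution.
\end{proposition}

\begin{proof}
As in the usual monotonicity argument, add~\eqref{eq:vi} with $y=w_\beta$ to the same inequality with $\alpha$ and $\beta$ exchanged:
\[
\mu\|w_\alpha-w_\beta\|^2\le(\alpha-\beta)\bigl(R(w_\beta)-R(w_\alpha)\bigr)\le C\,|\alpha-\beta|\,\|w_\alpha-w_\beta\|.
\]
This is the first claim. With $y=0$, inequality~\eqref{eq:vi} gives
\[
\alpha c\,\|w_\alpha\|\le\alpha R(w_\alpha)\le\langle\mathcal M(w_0-w_\alpha),\,w_\alpha\rangle\le\|\mathcal Mw_0\|\,\|w_\alpha\|,
\]
so $w_\alpha=0$ for $\alpha>\|\mathcal Mw_0\|/c$. Thus $Q$ is continuous and eventually constant, and it attains its minimum.
\end{proof}

The third test flow is~\eqref{eq:test}. Put
\[
r=(r_u;r_v):=w_0-w_g,\qquad
M_p:=(A_p^\top A_p)^{-1}=\begin{pmatrix}m_{11}(p)&m_{12}(p)\\ m_{12}(p)&m_{22}(p)\end{pmatrix},\qquad
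\Phi(p):=M_p\,r(p),
\]
so that $\mathcal M\Phi=r$ and $y_t=w_0-t\Phi$. Let $D^+Q(0):=\limsup_{\alpha\downarrow0}\,(Q(\alpha)-Q(0))/\alpha$.

\begin{lemma}\label{lem:compare}
Assume (A1), and let $0<t\le2\mu$. For every $\alpha>0$,
\begin{equation}\label{eq:compare}
\frac{Q(\alpha)-Q(0)}{\alpha}\le\frac2t\bigl(R(y_t)-R(w_\alpha)\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:dini}
D^+Q(0)\le\frac2t\bigl(R(y_t)-R(w_0)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $h:=w_\alpha-w_0$, so that $Q(\alpha)=\|h+r\|^2$ and $w_\alpha-y_t=h+t\Phi$. By $t/2\le\mu$, $\mathcal M\Phi=r$ and~\eqref{eq:vi},
\[
\frac t2\bigl(Q(\alpha)-Q(0)\bigr)
=\frac t2\|h\|^2+t\langle h,r\rangle
\le\langle\mathcal Mh,\,h+t\Phi\rangle
\le\alpha\bigl(R(y_t)-R(w_\alpha)\bigr).
\]
This is~\eqref{eq:compare}. Since $w_\alpha\to w_0$ as $\alpha\downarrow0$ by Proposition~\ref{prop:exist}, \eqref{eq:dini} follows.
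\end{proof}

The right side of~\eqref{eq:dini} is an explicit function of the data. To state the theorem we recall the quantities of~\cite{kalmoun}. Let $\partial_dM_p:=M_{p+e_d}-M_p$ if $p+e_d\in\Omega$, and $\partial_dM_p:=M_p-M_{p-e_d}$ otherwise. Using the spectral norm, set
\[
\rho(p):=\bigl(\|\partial_xM_p\|_{\mathrm{op}}^2+\|\partial_yM_p\|_{\mathrm{op}}^2\bigr)^{1/2}.
\]
Let $\Omega_{01}$ be the set of pixels with $\nabla u_0=0\ne\nabla v_0$, and $\Omega_{10}$ the set with $\nabla u_0\ne0=\nabla v_0$. With every summand evaluated at $p$, define
\begin{align*}
S_u&:=\sum_{p:\,\nabla u_0(p)\ne0}\Bigl\langle m_{11}\nabla r_u+m_{12}\nabla r_v,\ \frac{\nabla u_0}{\|\nabla u_0\|}\Bigr\rangle,\\
S_v&:=\sum_{p:\,\nabla v_0(p)\ne0}\Bigl\langle m_{12}\nabla r_u+m_{22}\nabla r_v,\ \frac{\nabla v_0}{\|\nabla v_0\|}\Bigr\rangle,\\
\mathcal R_{\mathrm{var}}&:=\sum_{p\in\Omega}\rho\,\kappa,\qquad\text{where }\kappa:=|r_u|+|r_v|+\|\nabla r_u\|+\|\nabla r_v\|,\\
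\mathcal R_{\mathrm{mix}}&:=\sum_{p\in\Omega_{01}}|m_{12}|\,\|\nabla r_v\|+\sum_{p\in\Omega_{10}}|m_{12}|\,\|\nabla r_u\|.
\end{align*}

\begin{theorem}[{Kalmoun~\cite[Theorem~8]{kalmoun}}]\label{thm:main}
Suppose that (A1) holds and that
\begin{subequations}
\begin{gather}
\nabla u_0(p)=0\ \Rightarrow\ \nabla u_g(p)=0,\qquad
\nabla v_0(p)=0\ \Rightarrow\ \nabla v_g(p)=0\qquad(p\in\Omega),\label{eq:flat}\\
\Gamma:=S_u+S_v-\sqrt2\,\mathcal R_{\mathrm{var}}-\mathcal R_{\mathrm{mix}}>0.\label{eq:gamma}
\end{gather}
\end{subequations}
Then $D^+Q(0)\le-2\Gamma<0$. Hence $Q(\alpha)<Q(0)$ whenever $\alpha>0$ is small enough. Problem~\eqref{eq:bilevel} has a solution, and all its solutions are positive.
\end{theorem}

\begin{proof}
We estimate the slope of $R(y_t)=\sum_p|\nabla w_0(p)-t\nabla\Phi(p)|$ at $t=0$. First we replace $\nabla\Phi(p)$ by $M_p\nabla r(p)$. Column $d$ of the error $V_p:=\nabla\Phi(p)-M_p\nabla r(p)$ is
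\[
\bar\Phi(p+e_d)-M_p\,\bar r(p+e_d)=(\partial_dM_p)\,\bar r(p+e_d),
\]
both sides being zero if $p+e_d\notin\Omega$. Moreover $\|\bar r(p+e_d)\|=\|r(p)+\partial_dr(p)\|\le\kappa(p)$. Computing the Frobenius norm first by rows and then by columns, we get $|V_p|\le\sqrt2\,\|V_p\|_F\le\sqrt2\,\rho(p)\kappa(p)$. The triangle inequality now gives, for $t\ge0$,
\begin{equation}\label{eq:freeze}
R(y_t)\le\varphi(t)+t\sqrt2\,\mathcal R_{\mathrm{var}},
\qquad
\varphi(t):=\sum_{p\in\Omega}|\nabla w_0(p)-tM_p\nabla r(p)|.
\end{equation}

Next we differentiate $\varphi$ from the right at $0$. The first row at $p$ contributes $\|a-t\xi\|$, where $a:=\nabla u_0(p)$ and $\xi:=(m_{11}\nabla r_u+m_{12}\nabla r_v)(p)$.
\begin{itemize}
\item If $a\ne0$, the derivative is $-\langle\xi,a/\|a\|\rangle$, the negative of the summand of $S_u$.
\item If $a=0$, then $\nabla r_u(p)=0$ by~\eqref{eq:flat}, and the derivative is $\|\xi\|=|m_{12}(p)|\,\|\nabla r_v(p)\|$. By~\eqref{eq:flat} again, this vanishes unless $p\in\Omega_{01}$, where it is the summand of $\mathcal R_{\mathrm{mix}}$.
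\end{itemize}
The second row is symmetric, so $\varphi'_+(0)=\mathcal R_{\mathrm{mix}}-S_u-S_v$. Since $\varphi(0)=R(w_0)$, inequalities~\eqref{eq:dini} and~\eqref{eq:freeze} give
\[
D^+Q(0)\le\lim_{t\downarrow0}\ 2\,\frac{\varphi(t)-\varphi(0)}{t}+2\sqrt2\,\mathcal R_{\mathrm{var}}=-2\Gamma<0.
\]
So $Q(\alpha)<Q(0)$ for all small $\alpha>0$, and $0$ does not solve~\eqref{eq:bilevel}. A solution exists by Proposition~\ref{prop:exist}.
\end{proof}

The proof is complete. The following remarks record what else the same inequalities give.

\begin{remark}\label{rem:interval}
Suppose that $\delta:=R(w_0)-R(y_t)>0$ for some $t\in(0,2\mu]$. Under the hypotheses of Theorem~\ref{thm:main}, its proof shows that this holds for all small $t$. Proposition~\ref{prop:exist} gives $R(w_0)-R(w_\alpha)\le C^2\alpha/\mu$, so~\eqref{eq:compare} implies
\[
Q(\alpha)\le Q(0)-\frac{2\alpha}{t}\Bigl(\delta-\frac{C^2\alpha}{\mu}\Bigr)\qquad(\alpha\ge0).
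\]
Each $\partial_d$ has operator norm at most $2$, and $R$ is a sum of $2N$ Euclidean norms. By the Cauchy--Schwarz inequality we may therefore take $C^2=16N$ in~\eqref{eq:norms}. Hence $Q(\alpha)<Q(0)$ for $0<\alpha<\mu\delta/(16N)$. Neither~\eqref{eq:flat} nor~\eqref{eq:gamma} is needed once $\delta>0$ is known.
\end{remark}

\begin{remark}\label{rem:convex}
Lemmas~\ref{lem:vi} and~\ref{lem:compare} hold for every convex $R:\mathbb R^{2N}\to[0,\infty)$. Indeed, such an $R$ is continuous, and~\eqref{eq:vi} with $y=w_0$ gives $\mu\|w_\alpha-w_0\|^2\le\alpha R(w_0)$, so that $w_\alpha\to w_0$. If $R$ has gradient $g$ at $w_0$, letting $t\downarrow0$ in~\eqref{eq:dini} gives $D^+Q(0)\le-2\langle g,\Phi\rangle$. This recovers, for the present data term, the positivity conditions of~\cite[Corollary~1]{egs} and of the quadratic model in~\cite[Theorem~3]{kalmoun}.
\end{remark}

\begin{remark}\label{rem:weighted}
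For the weighted loss $\sum_p\omega(p)^2\|w_\alpha(p)-w_g(p)\|^2$, replace $M_p$ by $\omega(p)^2M_p$ in $\Phi$ and in the quantities of the theorem, set $y_t=w_0-t\Phi$, and require $t\max_p\omega(p)^2\le2\mu$ in Lemma~\ref{lem:compare}. The same proof then gives the weighted TV statement of~\cite[Remark~9]{kalmoun}.
\end{remark}

\section{An Illustrative Example}\label{sec:example}

Inequality~\eqref{eq:dini} can be applied directly, at the cost of two evaluations of $R$.

\begin{example}
Take the $4\times4$ data of~\cite[Example~6]{kalmoun}. With $\chi$ the indicator of the last two columns, they are
\[
M_p\equiv\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix},\qquad
w_0=\bigl(\tfrac32\chi;\,0\bigr),\qquad w_g=(\chi;\,0).
\]
Here $\mu=\frac23$, $\Phi=(\frac12\chi;\,-\frac14\chi)$ and $\sum_p\|\nabla\chi(p)\|=8+\sqrt2$. The step $t=1$ is admissible and gives $y_1=(\chi;\,\frac14\chi)$. Therefore
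\[
D^+Q(0)\le2\bigl(\tfrac54-\tfrac32\bigr)(8+\sqrt2)=-\tfrac12(8+\sqrt2)\approx-4.707,
\]
in agreement with the value $\Gamma\approx2.354$ found in~\cite{kalmoun}.

Now add $\varepsilon\ne0$ to $u_g$ at the pixel in the first row and first column. Condition~\eqref{eq:flat} fails there. The value of $y_1$ at that pixel changes from $0$ to $(\varepsilon,-\frac12\varepsilon)^\top$, which raises $R(y_1)$ by $\frac32\sqrt2\,|\varepsilon|$. Thus
\[
D^+Q(0)\le-\tfrac12(8+\sqrt2)+3\sqrt2\,|\varepsilon|,
\]
and every optimal parameter is still positive when $|\varepsilon|\le1$.
\end{example}

\section{Limitations and Conclusion}\label{sec:conclusion}

\subsection{Limitations}

The test flow $y_t$ involves $\mathcal M^{-1}$, so the argument depends on (A1), as the original one does. The criterion is only sufficient, and it does not locate the optimal parameter or show that it is unique. The product-rule estimate and the distinction between zero and nonzero gradients remain in the proof, because the constants of the theorem are defined through them. We have not revisited the second-order analysis of the quadratic model in~\cite{kalmoun}.

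\subsection{Conclusion}

Existence and positivity of the learned TV parameter both follow from inequality~\eqref{eq:vi}. The choice $y=w_\beta$ makes the loss continuous, the choice $y=0$ makes it eventually constant, and the choice $y=y_t$ bounds its initial slope by twice the slope of the penalty along a known line. Kalmoun's constant $-\Gamma$ is an upper bound for this last slope.

\begin{thebibliography}{9}

\bibitem{bws}
Bruhn, A., Weickert, J., Schn\"orr, C.: Lucas/Kanade meets Horn/Schunck: Combining local and global optic flow methods. Int. J. Comput. Vis. \textbf{61}(3), 211--231 (2005)

\bibitem{lk}
Lucas, B.D., Kanade, T.: An iterative image registration technique with an application to stereo vision. In: Proc. 7th IJCAI, vol.~2, pp.~674--679 (1981)

\bibitem{kalmoun}
Kalmoun, E.M.: A theoretical analysis of a bilevel optimization formulation for combined local-global optical flow models. arXiv:2611.08359 (2026)

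\bibitem{kp}
Kunisch, K., Pock, T.: A bilevel optimization approach for parameter learning in variational models. SIAM J. Imaging Sci. \textbf{6}(2), 938--983 (2013)

\bibitem{egs}
Ehrhardt, M.J., Gazzola, S., Scott, S.J.: On optimal regularization parameters via bilevel learning. In: Data-driven Models in Inverse Problems, pp.~1--38. De Gruyter, Berlin (2025). arXiv:2305.18394

\bibitem{dsv}
De los Reyes, J.C., Sch\"onlieb, C.-B., Valkonen, T.: The structure of optimal parameters for image restoration problems. J. Math. Anal. Appl. \textbf{434}(1), 464--500 (2016). Numbering as in arXiv:1505.01953

\bibitem{dfks}
Davoli, E., Ferreira, R., Kreisbeck, C., Sch\"onberger, H.: Structural changes in nonlocal denoising models arising through bi-level parameter learning. Appl. Math. Optim. \textbf{88}, 9 (2023). arXiv:2209.06256

\bibitem{et}
Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)

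\end{thebibliography}

\end{document}
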